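\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pgen}[1]{\mathcal P^{#1}_{\mathrm{gen}}}

\begin{document}
\title{Quantitative aspects of Concave Discrete Separation:\\ a Cube-Root Law and Query Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frank's discrete separation theorem places a modular function between a submodular function and any supermodular function below it. Iyer and Bilmes proved a concave counterpart: a submodular $f$ lying \emph{below} a supermodular $g$ can also be separated from it, provided the two agree on the empty set or on the ground set. We determine, up to constant factors, what remains true without this hypothesis. Suppose that $f\le g$ on $n\ge4$ elements, and that $g-f$ is at most $a>0$ on one of these two sets and at most $b\ge a$ on the other. We ask for a modular $h$ with $f\le h\le g+\delta$. The smallest error $\delta$ that always suffices is $\Theta(\min\{a\sqrt n,\,a^{2/3}b^{1/3}\})$. If $h$ must be found with $Q\ge 9n^2$ value queries and unrestricted computation, the optimal error is
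\[
\Theta\big(\min\{a\sqrt n,\,a^{2/3}b^{1/3}\}+\min\{\sqrt{ab},\,an/\log Q\}\big).
\]
Error $\sqrt{ab}$ is achievable with $O(n^2)$ queries, while for fixed $a$ and $b$ any fixed smaller error takes exponentially many. We also show that concave Fenchel duality for normalized functions holds within a factor $\sqrt n$, and that the Minkowski sum theorem for the generalized upper polyhedra of $k$ normalized submodular functions holds within a factor $n^{1-1/k}$ in the constant term. These factors are attained when $n$ is a square and a $k$-th power, respectively.
\end{abstract}

\section{Introduction}

Submodular functions owe much of their usefulness, in combinatorial optimization, economics and machine learning alike, to the modular functions that bound them. Let $[i]=\{1,\dots,i\}$ and $V=[n]$, and for $f:2^V\to\R$ write $f(i|X)=f(X\cup\{i\})-f(X)$. The function $f$ is \emph{submodular} if
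\[
f(i|X)\ge f(i|Y)\qquad\text{whenever } X\subseteq Y\subseteq V\setminus\{i\},
\]
and \emph{supermodular} if $-f$ is submodular. It is \emph{modular} if $f(X)=y(X)+c$, where $y(X)=\sum_{i\in X}y_i$, and \emph{normalized} if $f(\emptyset)=0$. Functions are not assumed to be normalized, monotone or nonnegative unless we say so. We write $t_+=\max\{t,0\}$.

\paragraph{Separation and convexity:}
If a submodular $f$ lies above a supermodular $g$, some modular function lies between them, and it can be chosen integral when $f$ and $g$ are~\cite{frank}. This theorem treats $f$ as a convex function. It comes with a Fenchel duality theorem, a Minkowski sum theorem and efficient algorithms~\cite{fujishige}.

\paragraph{Separation and concavity:}
Diminishing returns suggest treating $f$ as a concave function instead. Call $(f,g)$ a \emph{sandwich} if $f$ is submodular, $g$ is supermodular and $f\le g$. Its \emph{gaps} are
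\[
a=g(\emptyset)-f(\emptyset)\qquad\text{and}\qquad b=g(V)-f(V).
\]
The concave discrete separation theorem of Iyer and Bilmes~\cite[Lemma 9.1]{ib} says that a modular function fits between $f$ and $g$ if $a=0$ or $b=0$. To measure what happens otherwise, call a modular function $h$ a \emph{$\delta$-separator} if
\[
f(X)\le h(X)\le g(X)+\delta\qquad\text{for all }X\subseteq V.
\]
A $0$-separator is \emph{exact}. The least $\delta\in\R$ for which a $\delta$-separator exists is the \emph{defect} $\delta(f,g)$. In this paper we find how large the defect can be, and how small an error an algorithm can guarantee.

\subsection{Motivation and Past Work}

The defect is exactly the optimal value of the concave Fenchel dual defined in~\cite[Section 9.2]{ib}. It also measures the failure of the Minkowski sum theorem for modular upper bounds, and hence the failure of additivity of the concave extension, about which~\cite{ib} asks in its conclusion. Exact separation is known for $M^\natural$-concave $f$ and $M^\natural$-convex $g$~\cite{murota}, and its relation to duality for general set functions is studied in~\cite{fn}. For arbitrary sandwiches, Iyer and Bilmes note that their argument extends to the case where $g-f$ is minimized at $\emptyset$ or at $V$.

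We are not aware of an earlier study of the defect, but two bounds follow from known results. The separator of~\cite{ib}, namely $h(X)=f(\emptyset)+\sum_{i\in X}f(i|\emptyset)$, always has error at most $(n-1)a$. Also, supermodularity gives $0\le g-f\le a+b$, so that $f$ is approximately modular. The Kalton--Roberts theorem~\cite{kr}, sharpened in~\cite{fft}, then gives error $O(a+b)$. The first bound depends on the dimension, and the second does not vanish when one gap does.

The closest work on the duality gap concerns two bidders with nonnegative monotone submodular valuations. There Feige and Vondr\'ak~\cite{fv} place the integrality ratio of the configuration LP between $13/17$ and $5/6$. Their guarantee is relative to a sum of two nonnegative terms, whereas $f$ and $g$ may cancel almost completely.

Several of our tools come from this literature and from submodular maximization. Sampling independently from a configuration LP is standard, and our grid example enlarges the $2\times2$ pattern of~\cite{fv}. We use the double greedy algorithm of Buchbinder, Feldman, Naor and Schwartz~\cite{bfns} and its derandomization by Buchbinder and Feldman~\cite{bfdet}. We also use its analysis with unequal weights on $\emptyset$ and $V$, due to Mualem and Feldman following Qi and others (see~\cite[Section 2.1]{bfdr}). Our query lower bound adapts the hard function of Feige, Mirrokni and Vondr\'ak~\cite{fmv}.

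\subsection{Our Contributions}

Complementing all sets exchanges the two gaps, so in this summary we take $0<a\le b$ and $n\ge4$.
\begin{itemize}
\item We prove the dimension-free inequality
\[
\delta(f,g)^3\le\tfrac{27}{4}\,a^2b,
\]
as well as $\delta(f,g)\le(\sqrt n-1)a$. For integral $f$ and $g$, an integral separator achieves these bounds up to constant factors.

\item We construct, for every square $n$, a sandwich with $\delta(f,g)=(\sqrt n-1)a$ and $\delta(f,g)^3=(\frac12-o(1))a^2b$. The worst defect among sandwiches with gaps at most $a$ and $b$ is $\Theta(\min\{a\sqrt n,(a^2b)^{1/3}\})$.

\item We determine, up to absolute constants, the best error achievable with any budget of $Q\ge9n^2$ value queries. For fixed $a$ and $b$, the threshold between $O(n^2)$ and $2^{\Omega(n)}$ queries is exactly $\sqrt{ab}$. When $b$ is unrestricted, polynomially many queries improve on the error $(n-1)a$ of~\cite{ib} by only a logarithmic factor, although a separator with error $a\sqrt n$ always exists.

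\item We weaken the hypothesis of the exact theorem. An exact separator can be found with $O(n^2)$ queries whenever $g-f\ge ab/(a+b)$. For fixed gaps and any fixed smaller margin the task takes exponentially many queries, even if an exact separator is promised to exist.

\item For normalized functions, we show that concave Fenchel duality holds within a factor $\sqrt n$, and the Minkowski sum theorem for $k$ summands within a factor $n^{1-1/k}$ in the constant term. These factors are attained when $n$ is a square and a $k$-th power, respectively.
\end{itemize}

\subsection{Road-Map of this paper}

Section~\ref{sec:prelim} restates separation in terms of modular upper bounds. Section~\ref{sec:upper} bounds the defect, and Section~\ref{sec:grid} gives the matching examples. Section~\ref{sec:query} treats value queries. In Section~\ref{sec:char} we return to exact separation, Fenchel duality and Minkowski sums.

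\section{Separation and Modular Upper Bounds}
\label{sec:prelim}

It is convenient to treat $f$ and $-g$ symmetrically, and to allow more than two functions. Normalized submodular functions $u_1,\dots,u_k$, with $k\ge2$ and sum $w$, form an \emph{$(a,b)$-system} if
\[
w(X)\le a\quad\text{for all }X\subseteq V,\qquad\text{and}\qquad w(V)\ge a-b.
\]
This forces $a,b\ge0$. A \emph{$c$-certificate} for set functions $u_1,\dots,u_k$ is a list of modular functions $m_j\ge u_j$ with $m_1+\dots+m_k\le c$ everywhere. Let $D=D(u_1,\dots,u_k)$ be the least $c$ for which a $c$-certificate exists.

\begin{lemma}\label{lem:translate}
Given a sandwich with gaps $a$ and $b$, the functions $u_1=f-f(\emptyset)$ and $u_2=g(\emptyset)-g$ form an $(a,b)$-system. A $c$-certificate yields the $(c-a)$-separator $f(\emptyset)+m_1$, and $\delta(f,g)=D-a$.
\end{lemma}
\begin{proof}
The first claim holds because $w=a-(g-f)$. Given a $c$-certificate,
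\[
f\le f(\emptyset)+m_1\le f(\emptyset)+c-u_2=g+c-a.
\]
Conversely, a $\delta$-separator $h$ gives the $(a+\delta)$-certificate $m_1=h-f(\emptyset)$, $m_2=g(\emptyset)+\delta-h$.
\end{proof}

Like the concave extension, $D$ has both a polyhedral and a distributional description. The first uses the \emph{generalized upper polyhedron} of~\cite{ib},
\[
\Pgen{u}=\{(y,c)\in\R^n\times\R:\ y(X)+c\ge u(X)\text{ for all }X\subseteq V\}.
\]

\begin{lemma}\label{lem:dual}
For arbitrary set functions $u_1,\dots,u_k$, a $c$-certificate exists if and only if $(0,c)\in\Pgen{u_1}+\dots+\Pgen{u_k}$. Moreover,
\[
D=\max\sum_{j=1}^k\E\,u_j(A_j),
\]
where the maximum is over random sets $A_1,\dots,A_k$ whose marginals $x_i=\Pr[i\in A_j]$ do not depend on $j$.
\end{lemma}
\begin{proof}
In a $c$-certificate we may raise $m_k$ to $c-\sum_{j<k}m_j$, which gives the first claim. Thus $D$ is the minimum of $\sum_jc_j$ subject to $y_j(X)+c_j\ge u_j(X)$ and $\sum_jy_j=0$. The displayed maximum is the dual of this linear program.
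\end{proof}

We use three standard facts about a normalized submodular function $u$~\cite{edmonds,lovasz,fujishige}. First, $u$ is subadditive on disjoint sets. Second, for any vector $\alpha$, the convolution $B\mapsto\min_{C\subseteq B}[u(C)+\alpha(B\setminus C)]$ is normalized and submodular. Third, the \emph{greedy vector} $\pi\in\R^A$ of $u$ on a set $A$, defined by $\pi(i)=u(i|A\cap[i-1])$, satisfies
\begin{equation}\label{eq:greedy}
\pi(A)=u(A)\qquad\text{and}\qquad \pi(C)\le u(C)\quad\text{for all }C\subseteq A.
\end{equation}

\section{Upper Bounds on the Defect}
\label{sec:upper}

We first bound $D$ in terms of $a$ and the total singleton value
\[
\sigma=\sum_{i}w(\{i\})_+\ \le\ na.
\]
We then show that $\sigma$ can be reduced to $b/\lambda$ at a cost of $\lambda a$. The cube root comes from balancing the two steps.

\subsection{Bounds in terms of singleton values}

\begin{lemma}\label{lem:holder}
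Given normalized submodular functions $u_1,\dots,u_k$ with sum $w\le a$, we have $D\le a^{1/k}\sigma^{1-1/k}$.
\end{lemma}
\begin{proof}
Take optimal random sets $A_1,\dots,A_k$ in Lemma~\ref{lem:dual}, with marginals $x$, and draw them independently. Let $\pi_j$ be the greedy vector of $u_j$ on $A_j$. For $x_i>0$ put
\[
z_i=\sum_j\E[\pi_j(i)\mid i\in A_j],
\]
and let $I=\{i:x_i>0,\ z_i>0\}$. By Eqn.~\eqref{eq:greedy} we have $z_i\le w(\{i\})$ and $D=\sum_{i:x_i>0}x_iz_i$. Hence
\begin{equation}\label{eq:z}
\sum_{i\in I}z_i\le\sigma\qquad\text{and}\qquad D\le\sum_{i\in I}x_iz_i.
\end{equation}
For a fixed $J\subseteq I$, let $C=J\cap A_1\cap\dots\cap A_k$. Since $\pi_j$ depends only on $A_j$, independence gives
\begin{equation}\label{eq:intersect}
\sum_{i\in J}x_i^kz_i=\E\sum_j\pi_j(C).
\end{equation}
By Eqn.~\eqref{eq:greedy}, the right hand side is at most $\E\,w(C)\le a$. Taking $J=I$ and using H\"older's inequality,
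\[
D\le\Big(\sum_{i\in I}x_i^kz_i\Big)^{1/k}\Big(\sum_{i\in I}z_i\Big)^{1-1/k}\le a^{1/k}\sigma^{1-1/k}.\qedhere
\]
\end{proof}

Linear programming duality says nothing about integrality. For two functions, a price adjustment process recovers it at the cost of a factor of two. Resetting prices to a supporting vector of a demanded set is a device from combinatorial auctions~\cite{dns}.

\begin{lemma}\label{lem:integral}
Integer-valued normalized submodular functions $u_1,u_2$ with sum $w\le a$ have an integer-valued $2\sqrt{a\sigma}$-certificate.
\end{lemma}
\begin{proof}
It suffices to find $y\in\mathbb Z^n$ with
\[
\max_X[u_1(X)-y(X)]+\max_X[u_2(X)+y(X)]\le2\sqrt{a\sigma}.
\]
Start with $y_i=u_1(\{i\})$. If $\sigma=0$, both maxima vanish by subadditivity. Otherwise $a>0$, and we put $\theta=\sqrt{a\sigma}$. As long as the second maximum exceeds $\theta$, take a maximizer $B$, let $\pi$ be the greedy vector of $u_2$ on $B$, and reset $y_i$ to $-\pi(i)$ for all $i\in B$.

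Before the reset, optimality of $B$ gives $\pi(i)+y_i\ge u_2(i|B\setminus\{i\})+y_i\ge0$ for $i\in B$. So no coordinate of $y$ increases, and their sum drops by $u_2(B)+y(B)>\theta$. After a reset $y_i\ge-u_2(\{i\})$, so over the whole process $y_i$ drops by at most $w(\{i\})_+$. The process therefore stops after $R\le\sigma/\theta$ rounds, and the second maximum is then at most $\theta$.

Split any set $X$ into $X_0,X_1,\dots,X_R$, where $X_t$ holds the elements last reset in round $t$ and $X_0$ those never reset. Then $u_1(X_0)-y(X_0)\le0$. For $t\ge1$, Eqn.~\eqref{eq:greedy} gives $-y(X_t)\le u_2(X_t)$, so that $u_1(X_t)-y(X_t)\le a$. By subadditivity the first maximum is at most $Ra\le\theta$.
\end{proof}

\subsection{Upper bounds from two chains}

Fix $T\subseteq V$. Put $X_i=T\cap[i-1]$ and $Y_i=X_i\cup(V\setminus[i])$, and for a set function $u$ define
\[
\alpha^u_i=u(i|X_i),\qquad\beta^u_i=-u(i|Y_i).
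\]
These are the two marginals that the double greedy algorithm inspects before deciding whether $i$ belongs to $T$. They depend only on $T\cap[i-1]$. We omit the superscript when $u$ is the sum $w$ of an $(a,b)$-system. Submodularity and telescoping give
\begin{equation}\label{eq:telescope}
\alpha_i+\beta_i\ge0,\qquad\sum_{i\in T}\alpha_i=w(T)\le a,\qquad\sum_{i\notin T}\beta_i=w(T)-w(V)\le b.
\end{equation}
For $B\subseteq V\setminus T$, define the convolution
\[
u^T(B)=\min_{C\subseteq B}\,[u(C)+\alpha^u(B\setminus C)].
\]
For normalized $u$ it satisfies $u^T(B)\le u(B)$ and $u^T(B)\le\alpha^u(B)$.

\begin{lemma}\label{lem:hybrid}
Given a normalized submodular function $u$ and sets $A,T\subseteq V$,
\[
u(A)\le u(T)+\beta^u(T\setminus A)+u^T(A\setminus T).
\]
\end{lemma}
\begin{proof}
Turn $A$ into $T$ by correcting the elements $1,\dots,n$ in order. With $H_i=X_i\cup(A\setminus[i])$, this gives
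\[
u(A)-u(T)=\sum_{i\in A\setminus T}u(i|H_i)-\sum_{i\in T\setminus A}u(i|H_i).
\]
Since $X_i\subseteq H_i\subseteq Y_i$, we have $-\beta_i^u\le u(i|H_i)\le\alpha_i^u$. Moreover, for any $C\subseteq A\setminus T$,
\[
\sum_{i\in C}u(i|H_i)\le\sum_{i\in C}u(i|C\setminus[i])=u(C).
\]
Use this bound on the set $C$ that attains $u^T(A\setminus T)$, and the termwise bounds elsewhere.
\end{proof}

The usual double greedy analysis has $\alpha^u$ in place of $u^T$. Keeping the convolution matters here, because it has small singleton values while still lying below $u$.

\begin{lemma}\label{lem:reduce}
Given an $(a,b)$-system and $\lambda>0$, there is a set $T$ with the following properties.
\begin{enumerate}
\item The functions $u_1^T,\dots,u_k^T$ on $V\setminus T$ are normalized and submodular, their sum is at most $a$, and their total singleton value is at most $b/\lambda$.
\item If $m_1',\dots,m_k'$ is a $c$-certificate for these functions, then
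\[
m_j(A)=u_j(T)+\beta^{u_j}(T\setminus A)+m_j'(A\setminus T)
\]
is an $(a+\lambda a+c)$-certificate for $u_1,\dots,u_k$.
\end{enumerate}
The set $T$ and the vectors $\alpha^{u_j},\beta^{u_j}$ can be found by evaluating the system on at most $2n+2$ sets.
\end{lemma}
\begin{proof}
For $i=1,\dots,n$, put $i$ in $T$ if and only if $\beta_i\le\lambda\alpha_i$. After $\emptyset$ and $V$, step $i$ needs only the two new sets $X_i\cup\{i\}$ and $Y_i$.

Since $\alpha_i+\beta_i\ge0$, every $i\in T$ has $\alpha_i\ge0$, and hence $(\beta_i)_+\le\lambda\alpha_i$. Likewise every $i\notin T$ has $\beta_i\ge0$, and hence $(\alpha_i)_+\le\beta_i/\lambda$. By Eqn.~\eqref{eq:telescope},
\[
\sum_{i\in T}(\beta_i)_+\le\lambda a,\qquad\sum_{i\notin T}(\alpha_i)_+\le b/\lambda.
\]
Part 1 follows because $\sum_ju_j^T\le w$ and $\sum_ju_j^T(\{i\})\le\alpha_i$. For part 2, Lemma~\ref{lem:hybrid} gives $m_j\ge u_j$, and $\sum_jm_j(A)\le w(T)+\beta(T\setminus A)+c\le a+\lambda a+c$.
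\end{proof}

\subsection{The cube-root bound}

\begin{theorem}\label{thm:system}
Every $(a,b)$-system of $k$ functions satisfies
\[
D\le n^{1-1/k}a\qquad\text{and}\qquad D\le a+2\,a^{\frac{k}{2k-1}}\,b^{\frac{k-1}{2k-1}}.
\]
\end{theorem}
\begin{proof}
The first bound is Lemma~\ref{lem:holder} with $\sigma\le na$. For the second we may assume $a,b>0$, since an $(a,b)$-system is also an $(a+\epsilon,b+\epsilon)$-system. Lemmas~\ref{lem:holder} and~\ref{lem:reduce} give
\begin{equation}\label{eq:balance}
D-a\le\lambda a+a^{1/k}(b/\lambda)^{1-1/k}\qquad\text{for all }\lambda>0.
\end{equation}
Take $\lambda=(b/a)^{(k-1)/(2k-1)}$, which makes the two terms equal.
\end{proof}

\begin{theorem}[Approximate Concave Separation]\label{thm:sep}
Given a sandwich $(f,g)$ with gaps $a$ and $b$,
\[
\delta(f,g)\le\min\Big\{(\sqrt n-1)a,\ \big(\tfrac{27}{4}a^2b\big)^{1/3}\Big\}.
\]
If $f$ and $g$ are integer-valued, there is an integer-valued $\delta$-separator with $\delta=\min\{2a\sqrt n,\ 3(a^2b)^{1/3}\}$.
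\end{theorem}
\begin{proof}
The case $ab=0$, including integrality, is the theorem of Iyer and Bilmes, so let $a,b>0$. We pass between certificates and separators by Lemma~\ref{lem:translate}. The bound $(\sqrt n-1)a$ follows from Theorem~\ref{thm:system}. The other is Eqn.~\eqref{eq:balance} with $k=2$ and $\lambda=(b/(4a))^{1/3}$.

For integral data, Lemma~\ref{lem:integral} gives error at most $2a\sqrt n$ directly. The constructions in Lemma~\ref{lem:reduce} preserve integrality, so we also obtain error $\lambda a+2\sqrt{ab/\lambda}$. Take $\lambda=(b/a)^{1/3}$.
\end{proof}

\section{Lower Bounds on the Defect}
\label{sec:grid}

Lemma~\ref{lem:holder} suggests looking at the rows and columns of a grid, which intersect in single points. We need a supermodular penalty for sets that are not contained in one row. Counting the pairs of points in different rows would do, but on an $s\times s$ grid it makes $b$ of order $s^4$. The next lemma gives a penalty with bounded marginals, which brings this down to $s^3$.

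\begin{lemma}\label{lem:penalty}
Let $V$ be partitioned into $s\ge2$ blocks of size $L$. There is a nonnegative supermodular function $P$ such that $P(X)=0$ if $X$ is contained in a block, $P(X)\ge|X|-1$ otherwise, and $P(V)=(s-1)L^2$.
\end{lemma}
\begin{proof}
Let $\psi(t)=t^2/4$ for $t\le2L$ and $\psi(t)=Lt-L^2$ for $t\ge2L$. For $z\in[0,L]^s$ with coordinate sum $Z$, define the continuously differentiable function
\[
p(z)=\psi(Z)-\frac14\sum_{r=1}^s(2z_r-Z)_+^2.
\]
Let $P(X)=p(z)$, where $z_r$ is the number of elements of $X$ in block $r$.

Call $r$ \emph{dominant} if $2z_r>Z$. At most one index is dominant. If $r$ is dominant, then $Z<2L$ and $p(z)=z_r(Z-z_r)$. If no index is, then $p(z)=\psi(Z)$. Hence $\partial p/\partial z_r$ equals $Z-z_r$ if $r$ is dominant, $z_t$ if another index $t$ is dominant, and $\min\{Z/2,L\}$ otherwise. In all three cases,
\[
\frac{\partial p}{\partial z_r}=\min\big\{Z-z_r,\ \max\{Z/2,z_1,\dots,z_s\},\ L\big\}.
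\]
This expression is nondecreasing in every coordinate of $z$. Each marginal of $P$ is an integral of it over a unit segment, so $P$ is supermodular.

The two formulas for $p$ show that $P\ge0$, that $P$ vanishes inside a block, and that $P(V)=\psi(sL)=(s-1)L^2$. Suppose that $X$ meets two blocks. If $r$ is dominant, then $1\le z_r\le Z-1$, so $z_r(Z-z_r)\ge Z-1$. If no index is dominant, then $P(X)=\psi(Z)\ge Z-1$, because $t-1$ is the tangent of the convex function $\psi$ at $t=2$.
\end{proof}

\begin{theorem}\label{thm:grid}
For all integers $k,s\ge2$ there is a $(1,b)$-system of $k$ functions on $n=s^k$ elements with
\[
\max_Xw(X)=1,\qquad b=k(s-1)s^{2k-2}-s^k+1,\qquad D=s^{k-1}=n^{1-1/k}.
\]
\end{theorem}
\begin{proof}
Identify $V$ with $[s]^k$. Let $P_j$ be the function of Lemma~\ref{lem:penalty} for the partition by the $j$-th coordinate, so that $L=s^{k-1}$. Put $u_1(X)=|X|-P_1(X)$ and $u_j=-P_j$ for $j\ge2$.

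Singletons have $w=1$. If $|X|\ge2$, two points of $X$ differ in some coordinate $j$, so $P_j(X)\ge|X|-1$ and $w(X)\le1$. Also $w(V)=s^k-k(s-1)L^2=1-b$.

Let $A_j$ be a uniformly random block of the $j$-th partition. All marginals equal $1/s$, and $\sum_j\E\,u_j(A_j)=s^{k-1}$. So $D\ge s^{k-1}$ by Lemma~\ref{lem:dual}, and Theorem~\ref{thm:system} gives equality.
\end{proof}

For fixed $k$ these systems have $b=\Theta(s^{2k-1})$, so both bounds of Theorem~\ref{thm:system} have the right exponents.

\begin{example}\label{ex:grid}
For $k=2$ we obtain the sandwich $f(X)=|X|-P_1(X)$, $g(X)=1+P_2(X)$ on the $s\times s$ grid, with
\[
a=1,\qquad b=(s-1)^2(2s+1),\qquad\delta(f,g)=s-1.
\]
The obstruction is easy to see directly. The function $f$ equals $s$ on every row and $g$ equals $1$ on every column, while a modular function has the same average over rows as over columns. Here $\delta(f,g)=(\sqrt n-1)a$, and $\delta(f,g)^3/(a^2b)=(s-1)/(2s+1)\to\frac12$.
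\end{example}

Let $\mathcal S_n(a,b)$ be the class of sandwiches on $n$ elements whose gaps are at most $a$ and $b$, respectively.

\begin{corollary}\label{cor:exist}
For $n\ge4$ and $0<a\le b$, the supremum of the defect over $\mathcal S_n(a,b)$ lies between $\frac1{10}$ and $2$ times $\min\{a\sqrt n,(a^2b)^{1/3}\}$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:sep}. Let $t=\min\{\sqrt n,(b/a)^{1/3}\}$. If $t\ge2$, scale Example~\ref{ex:grid} with $s=\lfloor t\rfloor$ by $a/2$. Its gaps are at most $a$ and $as^3\le b$, and its defect is $a(s-1)/2\ge at/6$. If $t<2$, scale the example with $s=2$ by $a/5$. Its gaps are $a/5$ and $a$, and its defect is $a/5\ge at/10$. Finally, add elements on which $f$ and $g$ do not depend until there are $n$. This cannot lower the defect.
\end{proof}

Adding the same modular function to $f$ and $g$ changes neither the gaps nor the defect. These examples can therefore be made nonnegative and monotone.

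\section{Query Complexity of Concave Separation}
\label{sec:query}

We now ask for the separator itself. A \emph{query} at $X$ returns $f(X)$ and $g(X)$, and the algorithm must output the $n+1$ coefficients of $h$.

\subsection{Separation with quadratically many queries}

The following procedure is essentially the derandomized double greedy algorithm of~\cite{bfdet}, with the weighted analysis described in~\cite{bfdr}. What we add is that this analysis splits into one modular upper bound for each summand.

\begin{theorem}\label{thm:sqrt}
Given a sandwich with gaps $a$ and $b$, a $\sqrt{ab}$-separator can be found deterministically with at most $2n^2+2$ queries and polynomially many arithmetic operations.
\end{theorem}
\begin{proof}
Form the system of Lemma~\ref{lem:translate}. We build the distribution of a random set $T$ one element at a time. Before step $i$, a \emph{state} is a value of $T\cap[i-1]$ of positive probability, and it determines $\alpha_i$ and $\beta_i$. In each state put
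\[
\rho_i^0=\frac{(\alpha_i)_+}{(\alpha_i)_++(\beta_i)_+},
\]
with $\rho_i^0=1$ if $\alpha_i=\beta_i=0$. For every $t>0$,
\begin{equation}\label{eq:amgm}
\max\{\rho^0_i\beta_i,\ (1-\rho^0_i)\alpha_i\}\le\frac t2\,\rho^0_i\alpha_i+\frac1{2t}\,(1-\rho^0_i)\beta_i.
\end{equation}
If $\alpha_i,\beta_i\ge0$, this follows from $2\alpha_i\beta_i\le t\alpha_i^2+\beta_i^2/t$. If one of them is negative, the other is positive, so the left side is zero and the right side is positive.

Consider the polytope of assignments $\rho_i$ of a number in $[0,1]$ to each state such that $\E[\rho_i\alpha_i]=\E[\rho_i^0\alpha_i]$ and $\E[\rho_i\beta_i]=\E[\rho_i^0\beta_i]$. A vertex has at most two fractional coordinates, and one can be reached from $\rho_i^0$ by standard pivoting. Choose such a vertex, and put $i$ in $T$ with conditional probability $\rho_i$. The number of states grows by at most two. So step $i$ handles at most $2i-1$ states with two new queries each, which gives $2n^2$ queries besides $\emptyset$ and $V$.

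By Lemma~\ref{lem:hybrid}, the modular functions
\[
m_j(A)=\E\big[u_j(T)+\beta^{u_j}(T\setminus A)+\alpha^{u_j}(A\setminus T)\big]
\]
satisfy $m_j\ge u_j$. By the choice of $\rho_i$ and Eqns.~\eqref{eq:amgm} and~\eqref{eq:telescope},
\begin{align*}
m_1(A)+m_2(A)&=\E\,w(T)+\sum_{i\notin A}\E[\rho_i\beta_i]+\sum_{i\in A}\E[(1-\rho_i)\alpha_i]\\
&\le a+\frac t2\,\E\sum_{i\in T}\alpha_i+\frac1{2t}\,\E\sum_{i\notin T}\beta_i\ \le\ a+\frac{ta}2+\frac b{2t}.
\end{align*}
The infimum over $t$ is $a+\sqrt{ab}$, and Lemma~\ref{lem:translate} gives the separator.
\end{proof}

\subsection{Separation with a larger budget}

The proof of Lemma~\ref{lem:holder} uses the hypothesis $w\le a$ only on intersections $A_1\cap A_2$. With a limited budget, we query a fixed family of sets into which every such intersection can be cut economically.

\begin{lemma}\label{lem:family}
For every real $q\ge1$ there is a family $\mathcal F_q$ of at most $2n4^q$ subsets of $V$, closed under taking subsets and containing all singletons, such that every $C\subseteq V$ can be partitioned into at most $1+3n^{1/4}|C|^{3/4}/q$ members of $\mathcal F_q$.
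\end{lemma}
\begin{proof}
The \emph{steps} of a set are the differences between its consecutive elements. Let $\mathcal F_q$ consist of the sets whose steps $d_1,\dots,d_t$ satisfy $\prod_l(2d_l)\le2^q$. Deleting an end element removes a factor, and deleting an interior element replaces $(2d)(2d')$ by $2(d+d')\le4dd'$. So the family is closed under taking subsets.

A nonempty set is determined by its first element and its steps, and each member has $4^q\prod_l(2d_l)^{-2}\ge1$. As $\sum_{d\ge1}(2d)^{-2}<3/7$,
\[
|\mathcal F_q|\le1+n4^q\sum_{t\ge0}(3/7)^t\le2n4^q.
\]

Scan $C$ in increasing order, closing the current part whenever the next element would take it out of $\mathcal F_q$. The steps inside a closed part, together with the step that follows it, have $\sum\log_2(2d)>q$, and different parts use different steps. The number of parts is thus at most $1+q^{-1}\sum\log_2(2d)$, with the sum over all steps of $C$. Finally $\log_2(2d)\le3d^{1/4}$, and $\sum d^{1/4}\le n^{1/4}|C|^{3/4}$ by H\"older's inequality.
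\end{proof}

\begin{lemma}\label{lem:visible}
Let $u_1,u_2$ be normalized submodular functions on a subset of $V$, with sum $w\le a$ and total singleton value $\sigma$. A $(2\sqrt{a\sigma}+9an/q)$-certificate can be computed from their values on members of $\mathcal F_q$.
\end{lemma}
\begin{proof}
Define
\[
\bar u_j(A)=\max\{\pi(A):\ \pi\in\R^A,\ \pi(C)\le u_j(C)\text{ for all }C\in\mathcal F_q\text{ with }C\subseteq A\}.
\]
This is finite because of the singleton constraints, and $\bar u_j\ge u_j$ by Eqn.~\eqref{eq:greedy}. The given values determine $\bar u_1$ and $\bar u_2$, and we output an optimal certificate for this pair. It remains to bound $\bar D=D(\bar u_1,\bar u_2)$.

Take independent optimal random sets $A_1,A_2$ for $\bar D$ in Lemma~\ref{lem:dual}, and let $\pi_j$ be a maximizer defining $\bar u_j(A_j)$, chosen as a function of $A_j$. Define $x$, $z$ and $I$ as in Lemma~\ref{lem:holder}. Eqns.~\eqref{eq:z} and~\eqref{eq:intersect} remain valid, with $\bar D$ in place of $D$. They use only $\pi_j(A_j)=\bar u_j(A_j)$, the singleton constraints and independence.

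For $0<p\le1$, apply Eqn.~\eqref{eq:intersect} to $J=\{i\in I:x_i\le p\}$, for which $\E|C|\le np^2$. Partition $C$ as in Lemma~\ref{lem:family}. Each part contributes at most $a$ to $\pi_1(C)+\pi_2(C)$, so Jensen's inequality gives
\[
M(p):=\sum_{i\in I:\,x_i\le p}x_i^2z_i\le a+\frac{3an}{q}\,p^{3/2}.
\]
Since $1/x=1+\int_x^1p^{-2}\,dp$, for $0<p_0<1$ we obtain
\[
\sum_{i\in I:\,x_i>p_0}x_iz_i\le M(1)+\int_{p_0}^1\frac{M(p)}{p^2}\,dp\le\frac a{p_0}+\frac{9an}q.
\]
The final bound also holds for $p_0\ge1$, when the sum is empty. The other elements of $I$ contribute at most $p_0\sigma$. If $\sigma>0$, take $p_0=\sqrt{a/\sigma}$. If $\sigma=0$, then $I$ is empty and $\bar D\le0$.
\end{proof}

\begin{theorem}\label{thm:budget}
Let $q\ge1$. Given a sandwich with gaps $a$ and $b$, a deterministic algorithm with at most $3n4^q$ queries and unrestricted computation finds a $\delta$-separator with
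\[
\delta=\min\{2a\sqrt n,\ 3(a^2b)^{1/3}\}+9an/q.
\]
\end{theorem}
\begin{proof}
Query $\emptyset$ and $V$. If $ab=0$, the exact separator of~\cite{ib} needs $n$ more queries. Otherwise, query $\mathcal F_q$. Lemma~\ref{lem:visible} gives error at most $2a\sqrt n+9an/q$.

Next apply Lemma~\ref{lem:reduce} with $\lambda=(b/a)^{1/3}$. Because $\mathcal F_q$ is closed under taking subsets, the values of $u_1^T,u_2^T$ on its members inside $V\setminus T$ are known. Applying Lemma~\ref{lem:visible} to these functions gives error at most $\lambda a+2\sqrt{ab/\lambda}+9an/q$, which is the second bound. In total we used at most $2n4^q+2n+2\le3n4^q$ queries.
\end{proof}

\subsection{A query lower bound}

The hard function of~\cite{fmv} is a parabola in $|X|$, perturbed on sets that are unbalanced with respect to a hidden bisection. We move the vertex of the parabola, and add the perturbation to both $f$ and $g$ with a hidden sign. We also make the hidden set slightly smaller than half of $V$. This hides the perturbation even when its threshold is far below $\sqrt n$, which is needed to reach $n/\log Q$.

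\begin{theorem}\label{thm:hard}
Let $0<a\le b$, $0<\epsilon\le\frac1{10}$ and $n\ge4/\epsilon$. There is a finite family of sandwiches on $n$ elements, each with gaps $a$ and $b$ and with defect at most $\min\{a,\frac12\sqrt{ab}\}$, with the following property. If $\delta<(1-5\epsilon)\sqrt{ab}$, then any randomized algorithm that finds a $\delta$-separator with probability at least $2/3$ on every member needs more than
\[
\tfrac14\exp\big(\epsilon^2n\sqrt{a/b}\big)
\]
queries in the worst case.
\end{theorem}
\begin{proof}
\emph{The family.} Put
\[
r=\frac{n\sqrt a}{\sqrt a+\sqrt b},\qquad\kappa=\frac a{2r^2},\qquad\eta=\epsilon r.
\]
Then $\frac n2\sqrt{a/b}\le r\le\frac n2$ and $2\kappa r(n-r)=\sqrt{ab}$. For a set $A$ of size $\lfloor(1-\epsilon)n/2\rfloor$, define
\[
K(X)=(|X|-r)^2,\qquad\chi(X)=|X\cap A|-|X\setminus A|,\qquad\phi(X)=(\chi(X)-\eta)_+^2.
\]
The family consists of the pairs
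\[
f_\pm=\kappa(-K\pm\phi),\qquad g_\pm=\kappa(K\pm\phi),
\]
for all such $A$ and both signs. For distinct $i,j\notin X$, the second difference $K(i|X\cup\{j\})-K(i|X)$ equals $2$. That of $\phi$ lies in $[-2,2]$, because each element changes $\chi$ by $\pm1$ and $t\mapsto(t-\eta)_+^2$ has a $2$-Lipschitz derivative. So $f_\pm$ is submodular and $g_\pm$ is supermodular. Moreover $g_\pm-f_\pm=2\kappa K\ge0$, and the gaps are $a$ and $b$.

\emph{The defect is small.} Since $(f_-,g_-)=(-g_+,-f_+)$, the two signs have the same defect. Let $h(X)=\kappa(2r|X|-r^2)$. From $0\le\phi(X)\le|X|^2$ we get $f_+\le h$ and
\[
h(X)-g_+(X)\le\kappa\big(2r^2-(|X|-2r)^2\big)\le a.
\]
For the other bound, let $t=\chi(X)_+\le\min\{|X|,n/2\}$. If $t\ge r$, then $f_+(X)\le\kappa(t^2-(t-r)^2)\le\kappa r(n-r)$. If $t<r$, then $f_+(X)\le\kappa r^2\le\kappa r(n-r)$. As $g_+\ge0$, the constant $\frac12\sqrt{ab}$ is a $\frac12\sqrt{ab}$-separator.

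\emph{No output serves both signs.} The assumptions on $\epsilon$ and $n$ give $|A|\ge\eta$ and
\[
2|A|-r-\eta\ge n-r-2\epsilon n\ge(1-4\epsilon)(n-r).
\]
Therefore
\begin{equation}\label{eq:height}
f_+(A)-g_-(A)=2f_+(A)=2\kappa(r-\eta)(2|A|-r-\eta)\ge(1-5\epsilon)\sqrt{ab}>\delta.
\end{equation}
So no $h$ satisfies both $h(A)\ge f_+(A)$ and $h(A)\le g_-(A)+\delta$.

\emph{The sign is hidden.} Choose $A$ and the sign uniformly and independently. For a fixed $X$, the value $\chi(X)$ is a sum of $|X|$ draws without replacement from a population of numbers $\pm1$, of which a fraction at most $(1-\epsilon)/2$ is positive. The expectation of a continuous convex function of such a sum is at most its value under sampling with replacement~\cite[Theorem 4]{hoeffding}. With $\theta=(1+\epsilon)/(1-\epsilon)\ge e^{2\epsilon}$, this gives
\[
\E\,\theta^{\chi(X)}\le\Big(\frac{1-\epsilon}2\,\theta+\frac{1+\epsilon}2\,\theta^{-1}\Big)^{|X|}=1.
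\]
By Markov's inequality, $\Pr[\phi(X)>0]\le e^{-2\epsilon\eta}\le\exp(-\epsilon^2n\sqrt{a/b})$.

Suppose an algorithm makes at most the stated number of queries. Fix its random choices and run it on the pair $(-\kappa K,\kappa K)$, stopping it if it exceeds this number. With probability at least $3/4$ over $A$, the function $\phi$ vanishes on all the queried sets. The algorithm then sees the same answers and gives the same output for both signs, and this output is wrong for at least one of them. Its average success probability is thus at most $5/8<2/3$.
\end{proof}

The difficulty is not confined to the constant term of $h$. Suppose that $r\ge1$, and let $e_\pm(y)=\max(f_\pm-y)+\max(y-g_\pm)$ be the error of a slope $y$ with its best constant. Take $S\subseteq V\setminus A$ of size $\lfloor r\rfloor$, so that $2g_+(S)\le2\kappa\le\epsilon\sqrt{ab}$. Evaluating the maxima at $A$ and $S$, and using Eqn.~\eqref{eq:height}, gives
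\[
e_+(y)+e_-(y)\ge2f_+(A)-2g_+(S)\ge(1-6\epsilon)\sqrt{ab}.
\]
So the same query bound applies to finding a slope with error below $(\frac12-3\epsilon)\sqrt{ab}$.

\subsection{The trade-off between error and queries}

Let $\Delta_Q(n,a,b)$ be the infimum of those $\delta$ for which a randomized algorithm, with at most $Q$ queries and unrestricted computation, finds a $\delta$-separator with probability at least $2/3$ on every sandwich in $\mathcal S_n(a,b)$.

\begin{theorem}\label{thm:tradeoff}
For $n\ge4$, $0<a\le b$ and $Q\ge9n^2$,
\[
\Delta_Q(n,a,b)=\Theta\left(\min\big\{a\sqrt n,\ (a^2b)^{1/3}\big\}+\min\Big\{\sqrt{ab},\ \frac{an}{\log Q}\Big\}\right)
\]
with absolute implied constants. The upper bound is achieved deterministically.
\end{theorem}
\begin{proof}
For the upper bound, use whichever of Theorems~\ref{thm:sqrt} and~\ref{thm:budget} has the better guarantee. In the latter take $q=\frac14\log_2Q$, so that $q\ge1$ and $3n4^q=3n\sqrt Q\le Q$. Both guarantees are nondecreasing in the gaps.

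Corollary~\ref{cor:exist} shows that $\Delta_Q$ is at least a tenth of the first term. For the second term, let
\[
t=\min\Big\{\sqrt{b/a},\ \frac n{100\ln(4Q)}\Big\},
\]
so that this term is $\Theta(at)$. If $t<1$ it is $O(a)$, while the first term is at least $a$. If $t\ge1$, then $n\ge100$, and we apply Theorem~\ref{thm:hard} with $\epsilon=\frac1{10}$ and gaps $a$ and $at^2\le b$. Since $\frac14\exp(n/(100t))\ge Q$, it gives $\Delta_Q\ge at/2$.
\end{proof}

\section{Concave Characterizations Revisited}
\label{sec:char}

We now apply these bounds to the three restricted theorems of~\cite[Section 9]{ib}.

\subsection{Exact discrete separation}

The sufficient condition of Iyer and Bilmes can be written as $g-f\ge\min\{a,b\}$. For positive gaps a smaller margin is enough, and we can locate exactly the margin at which the search becomes hard.

\begin{corollary}
Let $0<a\le b$ and $\mu\ge0$, and consider sandwiches with gaps $a$ and $b$ that satisfy $g-f\ge\mu$ everywhere.
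\begin{enumerate}
\item An exact separator exists if $4\mu^3\ge27(a-\mu)^2(b-\mu)$, or if $\mu\ge(1-n^{-1/2})a$.
\item If $\mu\ge ab/(a+b)$, an exact separator can be found with $O(n^2)$ queries.
\item For fixed $a,b$ and $\mu<ab/(a+b)$, finding an exact separator with probability at least $2/3$ takes $2^{\Omega(n)}$ queries, even under the promise that one exists.
\end{enumerate}
\end{corollary}
\begin{proof}
An exact separator of $(f,g)$ is a $\mu$-separator of the sandwich $(f,g-\mu)$, whose gaps are $a-\mu$ and $b-\mu$. Part 1 follows from Theorem~\ref{thm:sep}. Put $G(\mu)=\sqrt{(a-\mu)(b-\mu)}$ and $\mu^*=ab/(a+b)$. Then $G(\mu)\le\mu$ if and only if $\mu\ge\mu^*$, so part 2 follows from Theorem~\ref{thm:sqrt}.

For part 3, since $G(\mu^*)=\mu^*$, we can choose $\nu\in[\mu,\mu^*)$ and then $0<\epsilon\le\frac1{10}$ so that
\[
\tfrac12G(\nu)\le\nu<(1-5\epsilon)G(\nu).
\]
Take the family of Theorem~\ref{thm:hard} with gaps $a-\nu$ and $b-\nu$, and add $\nu$ to each $g$. By the first inequality every resulting sandwich has an exact separator. By the second, finding one takes $2^{\Omega(n)}$ queries.
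\end{proof}

\subsection{Fenchel duality}

The concave Fenchel duals of~\cite{ib} are $f_*(y)=\min_X[y(X)-f(X)]$ and $g_*(y)=\max_X[y(X)-g(X)]$.

\begin{corollary}
Given a normalized submodular $f$ and a normalized supermodular $g$,
\[
\max_X[f(X)-g(X)]\ \le\ \min_y[g_*(y)-f_*(y)]\ \le\ \sqrt n\,\max_X[f(X)-g(X)].
\]
For every square $n\ge4$, the right inequality can hold with equality and with both sides positive.
\end{corollary}
\begin{proof}
The middle term is $D(f,-g)$, which is clearly at least $a=\max(f-g)$. Apply Lemma~\ref{lem:holder} with $\sigma\le na$. Theorem~\ref{thm:grid} with $k=2$ gives the case of equality.
\end{proof}

\subsection{Minkowski sums}

For $f=f_1+\dots+f_k$ we always have $\Pgen{f_1}+\dots+\Pgen{f_k}\subseteq\Pgen f$. The reverse inclusion holds after the constant term is raised.

\begin{corollary}
Let $f$ be the sum of $k\ge2$ normalized submodular functions $f_1,\dots,f_k$. Let $(y,c)\in\Pgen f$, and let $c'=y(V)+c-f(V)$ be its slack at $V$. Then
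\[
(y,c+\gamma)\in\Pgen{f_1}+\dots+\Pgen{f_k},\quad\text{where }\ \gamma=\min\Big\{(n^{1-1/k}-1)c,\ 2\,c^{\frac k{2k-1}}(c')^{\frac{k-1}{2k-1}}\Big\}.
\]
The first bound is attained with $c=1$ whenever $n=s^k$ for an integer $s\ge2$. For fixed $k$, the same examples attain the second up to a constant factor.
\end{corollary}
\begin{proof}
The functions $f_1-y,f_2,\dots,f_k$ form a $(c,c')$-system, so the inclusion follows from Theorem~\ref{thm:system} and Lemma~\ref{lem:dual}. For tightness, take the system of Theorem~\ref{thm:grid} and $(y,c)=(0,1)$.
\end{proof}

The cases $c=0$ and $c'=0$ recover the Minkowski sum theorems of~\cite{ib} for the superdifferentials at $\emptyset$ and at $V$. The corollary also bounds the non-additivity of the concave extension $f^+(x)=\min\{\langle y,x\rangle+c:(y,c)\in\Pgen f\}$. If $(y,c)$ attains this minimum at $x\in[0,1]^n$, then $0\le\sum_jf_j^+(x)-f^+(x)\le\gamma$.

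\section{Conclusions and Future Work}

The concave discrete separation theorem is stable under a change of its hypothesis, with a modulus that does not depend on the dimension. For gaps $a\le b$, the worst error over all dimensions is of order $a^{2/3}b^{1/3}$, while algorithms with subexponentially many queries can guarantee $\sqrt{ab}$ and no less. Three questions remain open.
\begin{itemize}
\item We have not found the best constant $C$ in $\delta(f,g)^3\le Ca^2b$. Our bounds give $\frac12\le C\le\frac{27}4$.
\item The algorithm of Theorem~\ref{thm:budget} solves a linear program of exponential size. Can error $O(an/\log n)$ be achieved in polynomial time, and not only with polynomially many queries?
\item Theorem~\ref{thm:hard} concerns value oracles. Is it NP-hard to beat $\sqrt{ab}$ for explicitly given functions?
\end{itemize}

\end{document}
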